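# Testing Continuity of a Density without Independence: The Worst-Case Rejection Probability of the Approximate Sign Test under Smooth Joint Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate sign test of Bugni and Canay (2021) assesses a regression discontinuity design by counting how many of the $q$ observations nearest to the cut-off lie above it. With i.i.d. data and a Lipschitz density that is positive at the cut-off, it is asymptotically valid for all $q=o(n^{2/3})$. We determine what remains of this result without independence. We assume that, for each $k$, the $k$-variate densities of the sample are uniformly smooth and at most $M^k$ at the cut-off, and that the $q$ nearest observations lie within $O_P(q/n)$ of it. For fixed $q$, equicontinuity of these densities makes the test valid. For $q\to\infty$, $q=o(n^{2/3})$, and smoothness of integer order $s$, we compute the worst-case limiting null rejection probability exactly. It equals the nominal level if and only if $q=n^{o(1)}$. Between the rates $n^{s/(s+m+1)}$ and $n^{s/(s+m)}$, $m\ge2$, it is the largest tail probability compatible with the first $2m$ normal moments. Above $n^{s/(s+2)}$ it is one. Smoothness of all orders restores the whole range $q=o(n^{2/3})$. In the Lipschitz case, the default data-dependent choice of $q$ can reject a true null hypothesis with probability approaching one, and no valid two-sided test detects jumps of smaller order than $n^{-1/4}$.

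KEYWORDS: Regression discontinuity design, $g$-order statistics, sign tests, dependence, moment problem.

JEL classification codes: C12, C14.

## 1 Introduction

Applications of the regression discontinuity design (RDD) usually report a test of continuity of the density of the running variable at the cut-off, following McCrary (2008). Bugni and Canay (2021), henceforth BC, propose a test that uses only the signs of the $q$ observations nearest to the cut-off. They prove its validity in two asymptotic frameworks: $q$ fixed, under continuity of the density, and $q\to\infty$ with $q=o(n^{2/3})$, under a Lipschitz condition. They stress that the frameworks need similar conditions and that neither needs derivatives.

Both results assume an i.i.d. sample. Running variables such as the vote margins in Lee (2008), which BC use as their illustration, share regional and national shocks of unknown form. One may hope that this does not matter. The test uses a vanishing fraction of the sample, and if joint densities are continuous, then observations that all fall very close to the cut-off are almost equally likely to show any pattern of signs.

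This paper finds out how far that reasoning goes. We replace independence by boundedness and smoothness of the finite-dimensional densities at the cut-off, together with a condition ensuring that there are data nearby (Assumption 4.1). We impose no mixing, stationarity or cluster structure. We obtain four results.

First, the fixed-$q$ result of BC survives. So does the large-$q$ result if $q=n^{o(1)}$ and the densities are Lipschitz, or if $q=o(n^{2/3})$ and they are smooth to all orders.

Second, no finite amount of smoothness is enough when $q$ grows like a power of $n$, and we compute the worst case exactly. Let $\beta_m>\alpha$ be the largest probability with which a variable having the first $2m$ normal moments can reach the two-sided normal critical value. With Lipschitz densities the answer is as follows.

| Number of local observations | Worst-case limiting null rejection probability |
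|---|---|
| $q$ fixed, or $q\to\infty$ with $q=n^{o(1)}$ | $\alpha$ |
| $n^{1/(m+2)}\lesssim q\ll n^{1/(m+1)}$, $m\ge2$ | $\beta_m$ |
| $q\asymp n^{1/3}$ | $\beta_1$ |
| $n^{1/3}\ll q\ll n^{2/3}$ | $1$ |

Third, the default rule of BC, which has $q\asymp n^{1/2}$, falls in the last row. We construct exchangeable data with uniform marginals and uniformly Lipschitz joint densities on which the feasible test rejects with probability approaching one.

Fourth, part of the loss is common to all tests. Under Lipschitz joint densities the smallest detectable jump is of order $n^{-1/4}$, whereas BC reach any order above $n^{-1/3}$ with i.i.d. data.

The thresholds have a simple explanation. Smoothness of order $s$ bounds the mean of a product of many local signs by about $(q/n)^s$. In the $2m$-th moment of the standardized statistic such products have total weight $q^m$. That moment is therefore protected when $q^m(q/n)^s\to0$. Once the fourth moment is unprotected, a second effect appears: the partial sums of the signs can have a narrow spike, and the spike can sit at the $q$-th nearest observation.

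The closest work in econometrics maintains independence across units or clusters. BC rely on a conditioning result of Kaufmann and Reiss (1992) for i.i.d. samples. Bugni, Canay and Kim (2026) give approximation rates for induced order statistics, and Firmin (2026) proposes a spacings test, both for i.i.d. data. Noack, Olma and Rothe (2026) study RDD inference with clustered data, and one of their frameworks bounds within-cluster joint densities. Cai (2021) shows that the classical sign test over-rejects under correlation. The impossibility results of Low (1997) and Bertanha and Moreira (2020) concern adaptation to unknown smoothness and the absence of smoothness bounds. In our examples the smoothness constants stay bounded.

On the technical side, we borrow from the study of $k$-wise independent bits. Benjamini, Gurel-Gurevich and Peled (2012) analyze sums of such bits through the moment problem and polynomial duality. Narayanan (2018) shows that a pairwise independent walk can have a maximum of order $\sqrt n\log n$, while a four-wise independent walk cannot. His example uses a randomly rotated harmonic profile and balanced blocks, in the spirit of Menshov's example for orthogonal series (see Kashin and Saakyan, 1989), and our Design 2 uses these ingredients too.

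Those results do not yield ours. Our assumptions imply no independence of any order, and the local density of the sample may remain random in the limit. The test also evaluates the walk at one prescribed index and not at its maximum. We must therefore steer that index to the spike without making any joint density rough. We do so with a version of Prouhet's construction of equal power sums (see Wright, 1959).

Sections 2 and 3 describe the problem and the test, and Section 4 states the results. Section 5 presents the least favorable designs, Section 6 treats the default choice of $q$, and Section 7 concludes. Proofs are collected in the appendices.

## 2 Setup and notation

Let $Z_1,\dots,Z_n$ be the values of the running variable, with the cut-off normalized to zero. Their joint law may change with $n$, and we call the sequence of these laws an *array*. The null hypothesis $H_0$ states that the density of each $Z_i$ is continuous at zero.

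Throughout, $\alpha\in(0,1/2)$ is the nominal level, $\zeta\sim N(0,1)$, and $c$ is the $(1-\alpha/2)$-quantile of $\zeta$. Except in Section 6, $q=q_n$ is deterministic. We put $h\equiv q/n$ and $\sigma_i\equiv\operatorname{sgn}(Z_i)$, with $\operatorname{sgn}(0)=1$. A *fair sign* is uniform on $\{-1,1\}$, and $\|\cdot\|$ is the maximum norm. We write $a\ll b$ for $a=o(b)$, $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 3 The approximate sign test and its moment bounds

Let $Z_{(1)},\dots,Z_{(n)}$ be the $g$-order statistics for $g=|\cdot|$, so that $|Z_{(1)}|\le\dots\le|Z_{(n)}|$. Define
$$X_n\equiv\frac1{\sqrt q}\sum_{j\le q}\operatorname{sgn}(Z_{(j)}).$$
The test $\phi_n$ of BC rejects if $|X_n|>c_q$ and randomizes if $|X_n|=c_q$. It is calibrated to reject with probability $\alpha$ when the $q$ signs are independent and fair, so $c_q\to c$ as $q\to\infty$. All our results for $q\to\infty$ also hold for the non-randomized version.

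For $m\ge1$, let
$$\beta_m\equiv\sup\big\{P\{|X|\ge c\}: E[X^k]=E[\zeta^k]\text{ for }1\le k\le 2m\big\}.$$
These are classical Chebyshev–Markov bounds (Karlin and Studden, 1966). They are non-increasing in $m$, exceed $\alpha$, and converge to $\alpha$ (Lemma B.4). Chebyshev's inequality, and Cantelli's inequality applied to $X^2$, give
$$\beta_1=\min\{1,c^{-2}\},\qquad \beta_2=\frac{2}{2+(c^2-1)^2}\quad\text{if }c^2\ge3.$$
For $\alpha=5\%$ these equal $26.0\%$ and $19.9\%$.

## 4 Asymptotic framework and formal results

In the following assumption, $s\ge1$ is an integer.

**Assumption 4.1.** There are $\delta>0$ and $M<\infty$ such that, for each $k$ and all sufficiently large $n$, every vector $(Z_i:i\in I)$ with $|I|=k$ has a density $f_I$ on $(-\delta,\delta)^k$ with $f_I(0)\le M^k$. In addition:

- **(i)** For each $k$, $\ \lim_{r\downarrow0}\limsup_n\max_{|I|=k}\sup_{\|z\|\le r}|f_I(z)-f_I(0)|=0$.
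- **(i$_s$)** For each $k$ there is $C_k<\infty$ with the following property. For all large $n$ and all $|I|=k$, some polynomial $p_I$ of degree less than $s$, with coefficients bounded by $C_k$, satisfies $|f_I(z)-p_I(z)|\le C_k\|z\|^s$ on $(-\delta,\delta)^k$.
- **(ii)** $|Z_{(q)}|=O_P(q/n)$.

Condition (i$_{s+1}$) implies (i$_s$), and (i$_1$) implies (i) and $H_0$. For i.i.d. data under $H_0$, conditions (i) and (i$_1$) correspond to the continuity and Lipschitz conditions of BC, and (ii) follows from positivity of the density.

Under dependence, (ii) must be imposed separately. Suppose the sample is i.i.d. $U[1/2,1]$ with probability $1/2$ and i.i.d. $U[-1,1]$ otherwise. All joint densities are then constant near zero, yet the test is invalid.

Let $\mathbf P_s$ be the class of arrays satisfying (i$_s$) and (ii), and let $\mathbf P_\infty\equiv\bigcap_s\mathbf P_s$. The worst-case limiting null rejection probability is
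$$\operatorname{Size}_s\equiv\sup_{\mathbf P_s}\ \limsup_{n\to\infty}E[\phi_n].$$

**Remark 4.1.** Condition (i$_s$) holds for all $s$ for any Gaussian array whose $k\times k$ covariance submatrices have, for each $k$ and large $n$, eigenvalues above a fixed positive constant. Indeed, each $f_I$ is then a convolution with a fixed Gaussian kernel. The assumption excludes units that share the same value of $Z$. It also excludes panels in which treatment makes the joint density of current and future running variables jump at the origin.

### 4.1 Results for fixed *q*

**Theorem 4.1.** *Let Assumptions 4.1(i) and 4.1(ii) hold, with $q$ fixed. Then $(\operatorname{sgn}Z_{(1)},\dots,\operatorname{sgn}Z_{(q)})$ converges in distribution to a vector of independent fair signs, and $E[\phi_n]\to\alpha$.*

In this framework, continuity of the joint densities thus takes the place of independence.

### 4.2 Results for large *q*

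**Theorem 4.2.** *Let $q\to\infty$. Suppose that either*

*(a) the array belongs to $\mathbf P_1$ and $\log q/\log n\to0$, or*

*(b) the array belongs to $\mathbf P_\infty$ and $q^{3/2}/n\to0$.*

*Then $X_n\overset{d}{\to}N(0,1)$ and $E[\phi_n]\to\alpha$.*

Our main result describes what happens between these two cases.

**Theorem 4.3.** *Fix an integer $s\ge1$, and let $q\to\infty$ and $q^{3/2}/n\to0$.*

*(a) If $n^{s/(s+m+1)}\lesssim q\ll n^{s/(s+m)}$ for an integer $m\ge2$, then $\operatorname{Size}_s=\beta_m$.*

*(b) If $q\asymp n^{s/(s+2)}$, then $\operatorname{Size}_s=\beta_1$.*

*(c) If $q\gg n^{s/(s+2)}$, then $\operatorname{Size}_s=1$, and $|X_n|\overset{P}{\to}\infty$ for some array in $\mathbf P_s$.*

*(d) $\operatorname{Size}_s=\alpha$ if and only if $\log q/\log n\to0$.*

*The suprema are unchanged if we restrict them to exchangeable arrays with $U[-1,1]$ marginals whose $k$-variate densities, for each $k$, have derivatives up to order $s$ bounded on $[-1,1]^k$ uniformly in $n$. In (a) and (b) we may also require any $2m+1$ observations to be independent, with $m=1$ in (b).*

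Parts (b) and (c) are non-empty only for $s\le3$.

**Remark 4.2.** The result does not rest on rapid growth of $C_k$. In (a) and (b), the derivative bounds in our examples are of the form $C^k$, simultaneously for all $k\le n$. The same holds in (c) if $q\ge n^{s/(s+2)+\epsilon}$ for some $\epsilon>0$.

**Remark 4.3.** The result does not rest on letting the law change with $n$ either. Appendix A.3 shows that the same suprema are obtained over single infinite sequences $Z_1,Z_2,\dots$ with uniform marginals.

The next result shows by how much the critical value would have to grow in the Lipschitz case.

**Theorem 4.4.** *Let $n^{1/3+\epsilon}\le q\lesssim n^{1/2}$ for some $\epsilon>0$. Then $X_n=O_P(\log n)$ for every array in $\mathbf P_1$. For every positive sequence $a_n=o(\log n)$, some array in $\mathbf P_1$ has $|X_n|/a_n\overset{P}{\to}\infty$.*

### 4.3 Results for arbitrary tests

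Let $E_\Delta$ denote expectation under i.i.d. sampling from the density $(1+\Delta\operatorname{sgn}z)/2$ on $[-1,1]$, which jumps by $\Delta$ at zero.

**Theorem 4.5.** *(a) Let $\psi_n$ be any tests with $\limsup E[\psi_n]\le\alpha$ for every array in $\mathbf P_1$. If $0<\Delta_n\ll n^{-1/4}$, then*
$$\limsup_{n\to\infty}\tfrac12\big(E_{\Delta_n}[\psi_n]+E_{-\Delta_n}[\psi_n]\big)\le\alpha.$$

*(b) Let $a_n\to\infty$, and reject when $\big|\sum_i\sigma_iI\{|Z_i|\le n^{-1/2}\}\big|>a_nn^{1/4}$. The rejection probability tends to zero for every array in $\mathbf P_1$. It tends to one along i.i.d. alternatives whose densities are uniformly bounded and uniformly Lipschitz on each side of zero, with jumps $|\Delta_n|\gg a_nn^{-1/4}$.*

**Remark 4.4.** The test in (b) uses a deterministic window, like the binomial test of Cattaneo, Titiunik and Vazquez-Bare (2017). On $\mathbf P_1$ with $q\to\infty$ and $q\lesssim n^{1/2}$, the sum of the signs in a deterministic window of width $q/n$ is $O_P(\sqrt q)$ by Lemma B.1. The extra logarithm in Theorem 4.4 is therefore due to choosing the window by $g$-order statistics.

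## 5 The least favorable designs

Fix a smooth $\varrho:[0,1]\to[-1,1]$ that equals one on $[0,1/4]$ and integrates to zero. Designs 1 and 2 are generated in three steps.

**Step 1.** Draw a common shock $\Theta$, which determines a number $\lambda\in[1/2,3/2]$ with $E[\lambda]=1$. Given $\Theta$, draw $R_1,\dots,R_n$ i.i.d. with density $1+(\lambda-1)\varrho(r)$ on $[0,1]$.

**Step 2.** Independently across units, give unit $i$ the label $v$ with probability $w_v(R_i)$, and otherwise leave it unlabelled. The functions $w_v$ are smooth, take values in $[0,1]$, and have disjoint compact supports in $(0,1/4)$.

**Step 3.** Give the unlabelled units independent fair signs. Draw the remaining signs from a law that depends only on $\Theta$ and the labels. Set $Z_i=\sigma_iR_i$.

Both designs are exchangeable and invariant under a change of all signs, so $Z_i\sim U[-1,1]$. For the finitely many $n$ at which a design is not defined, we use i.i.d. uniform data. Below, $w$ is a smooth $[0,1]$-valued function with compact support in $(0,1)$.

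**Design 1.** Let $\lambda=1$, and use a single label with probability $w(r/h)$, where $\int w=1-\eta$. If $N$ units are labelled, draw their signs from the law $\mu_N$ of Lemma B.6. Under $\mu_N$, any $2m+1$ signs are independent, but the standardized sum exceeds $c$ in absolute value with probability almost $\beta_m$.

**Design 2.** Take integers $J\ge2$ and $L\ge1$, and put $H\equiv(L+1)J$ and $\nu\equiv q/(8H)$. Let $U_0,\dots,U_L$ be uniform on $\{0,\dots,J-1\}$, and let $\xi_0,\dots,\xi_L$ be fair signs, all independent. Define
$$V\equiv\sum_{b=0}^LU_b,\qquad \tau\equiv V\bmod J,\qquad \lambda(v)\equiv1+\frac{E[V]-v}{H},\qquad r_v\equiv\frac{h}{\lambda(v)}\quad(0\le v\le H).$$
The shock is $\Theta=(V,\xi_0,\dots,\xi_L)$, and $\lambda=\lambda(V)$. Since $1/4\le\lambda(v)\le3/2$, we have $r_v\le4h$ and $r_{v+1}-r_v\ge4h/(9H)$.

The labels are $v=0,\dots,H-1$, with
$$w_v(r)\equiv w\big(4H(r-r_v)/h\big),\qquad \textstyle\int w=1/2.$$
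Thus $w_v$ is supported in $(r_v,r_{v+1})$, and given $\Theta$ each label is used $\lambda\nu$ times on average. Let
$$O_{\tau j}\equiv\frac{1}{J\sin\{\pi(\tau-j-1/2)/J\}},\qquad 0\le\tau,j<J.$$
This matrix is orthogonal (Lemma B.8).

Each labelled unit is declared *balanced* or *tilted* by a fair coin. The balanced units with a given label receive a sign vector that is uniform among those with sum in $\{-1,0,1\}$. The tilted units with label $v=bJ+j$, $0\le j<J$, receive independent signs with mean
$$t_v\equiv\xi_bO_{\tau j}\sqrt{2J/(\lambda\nu)}.$$
All these groups are independent given $\Theta$, the labels and the coins. We require
$$J^2H^{s+2}\le q^2h^s.\tag{1}$$
This implies $JH=o(q)$, so that $t_v^2\le4J/\nu\le1$ for large $n$.

In this design $|Z_{(q)}|$ is close to $r_V$. Within each block of $J$ labels, the tilt changes sign at position $\tau$. The test therefore stops just after collecting one half of a harmonic profile, whose sum is of order $\log J$. In the joint densities, the positive correlation of the tilted units cancels the negative correlation of the balanced ones. The cancellation survives the randomness of $\lambda$ because the first $L$ moments of $\lambda$ carry no information about $\tau$.

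**Design 3.** For $0<\Delta\le1/2$, let $u(z)\equiv\operatorname{sgn}(z)\min\{\Delta,|z|/\Delta\}$. Draw one fair sign $\xi$, and then an i.i.d. sample from the density $(1+\xi u(z))/2$ on $[-1,1]$.

## 6 The default choice of *q*

At the rate $q\asymp n^{1/2}$ recommended by BC, Theorem 4.3 gives $\operatorname{Size}_1=1$ and $\operatorname{Size}_s=\beta_{s-1}$ for $s\ge2$. Each further derivative protects one more even moment. For $\alpha=5\%$ we obtain the following values.

| Smoothness of the joint densities | $s=1$ | $s=2$ | $s=3$ | all orders |
|---|---|---|---|---|
| Worst-case limiting rejection probability | 100% | 26.0% | 19.9% | 5% |

The feasible rule of BC is data-dependent. Let $\varphi$ be the standard normal density, and let $\hat t$ be the ratio of the sample mean to the sample standard deviation. Apart from a floor that depends only on $\alpha$, the rule starts from
$$\hat q_{\rm rot}=\big\lceil n^{1/2}\{4\varphi(\hat t)^2/\varphi(1)\}^{2/3}\big\rceil.$$
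It then selects $\hat q_{\rm irot}$ within $\lceil4\log\hat q_{\rm rot}\rceil$ of this value.

**Corollary 6.1.** *There is an exchangeable array with $U[-1,1]$ marginals, whose $k$-variate densities and their first derivatives are bounded by $C^k$ for all $k\le n$, on which the test with $\hat q_{\rm irot}$ rejects with probability approaching one.*

## 7 Concluding remarks

The two frameworks of BC lead to the same conclusions for i.i.d. data, but they separate under dependence. Within Assumption 4.1, the fixed-$q$ justification needs only continuity. The large-$q$ justification, at any polynomial rate, fails in the worst case under every finite order of smoothness, and it holds for $q=o(n^{2/3})$ under smoothness of all orders.

Our results are asymptotic worst cases. The divergence in Design 2 is only logarithmic, and we make no claim about the distortion in a typical application. The results do show that a guarantee for the default implementation under dependence has to rest on more than Lipschitz joint densities.

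## Appendix A Proof of the main results

The constant $C$ may change from line to line but never depends on $n$. In bounds written as $C^k$ or $C2^k$, it does not depend on $k$ either. Under Assumption 4.1, the $|Z_i|$ below $\delta$ are almost surely positive and distinct for large $n$.

### A.1 Proof of Theorem 4.1

Let $\psi:\{-1,1\}^q\to[-1,1]$ have mean zero under independent fair signs. It suffices to show that its expectation at the observed signs tends to zero.

Fix $R>0$, and let $\mathcal N\equiv\{i:|Z_i|\le R/n\}$ and $N\equiv|\mathcal N|$. For a set $A$ of at least $q$ indices, let $\psi_A$ be $\psi$ evaluated at the ordered signs of the $q$ members of $A$ nearest to zero. On $\{N\ge q\}$, the quantity of interest equals $\psi_{\mathcal N}$.

For integers $x\ge0$ and $L\ge1$, the Bonferroni inequalities give
$$\Big|I\{x=0\}-\sum_{\ell<L}(-1)^\ell\tbinom x\ell\Big|\le\tbinom xL.$$
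Fix $d\ge q$. Apply this with $x=N-d$ to the identity $\psi_{\mathcal N}I\{N=d\}=\sum_{A\subset\mathcal N,|A|=d}\psi_AI\{N-d=0\}$. We obtain
$$\big|E[\psi_{\mathcal N}I\{N=d\}]\big|\le\sum_{\ell<L}\sum_{A,B}\big|E[\psi_AI\{A\cup B\subset\mathcal N\}]\big|+\frac{(2MR)^{d+L}}{d!\,L!}+o(1),$$
where $A$ and $B$ range over disjoint sets of sizes $d$ and $\ell$.

Each expectation on the right is the integral of $\psi_Af_{A\cup B}$ over a cube of volume $(2R/n)^{d+\ell}$. The integral of $\psi_A$ over this cube is zero. By (i), the expectation is therefore $o(n^{-d-\ell})$, uniformly in $A$ and $B$. There are at most $n^{d+\ell}$ such pairs. Letting $n\to\infty$ and then $L\to\infty$ gives $E[\psi_{\mathcal N}I\{N=d\}]\to0$.

Finally, $P\{N>d_0\}\le(2MR+o(1))/d_0$, and (ii) makes $\limsup P\{N<q\}$ arbitrarily small for large $R$. Let $d_0\to\infty$ and then $R\to\infty$. ∎

### A.2 Proof of Theorem 4.2

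Lemma B.3 applies for every $m\ge2$, with $s=1$ in case (a) and $s=2m$ in case (b). Hence $X_n$ is tight. Any limit $X$ along a subsequence has all moments, and the functional $\ell(p)\equiv E[p(\zeta)]-E[p(X)]$ is non-negative on non-negative polynomials.

Since $\ell(1)=0$, we have $0\le\ell((t+p)^2)=2t\,\ell(p)+\ell(p^2)$ for all real $t$. This forces $\ell(p)=0$ for every polynomial $p$. The normal law is determined by its moments, so $X\sim N(0,1)$. The last claim follows from $c_q\to c$. ∎

### A.3 Proof of Theorem 4.3

Put $m=1$ in part (b). In both (a) and (b), the rate conditions give
$$q^mh^s\to0,\qquad q^2h^s=O(1),\qquad \liminf q^{m+1}h^s>0.$$

**Upper bound in (a) and (b).** Let $p$ be the polynomial of Lemma B.4(a). By Lemma B.3, every limit $X$ of $X_n$ along a subsequence satisfies
$$P\{|X|\ge c\}\le E[p(X)]\le E[p(\zeta)]=\beta_m.$$
Since $X_n$ is tight and $c_q\to c$, the portmanteau theorem gives $\limsup E[\phi_n]\le\beta_m$.

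**Lower bound in (a) and (b).** Fix $\epsilon\in(0,1)$, and take $\gamma$ and $\mu_N$ from Lemma B.6. Choose $\eta>0$ so small that
$$\sqrt{1-\eta}\,(c+\gamma)>c+2\gamma/3\qquad\text{and}\qquad 9\eta/\gamma^2\le\epsilon.$$
Consider Design 1, and apply Lemma B.7 with $K=1/h$.

In the notation of that lemma, $\chi(A,\mathbf v)=0$ if $|A|\le2m+1$. Hence any $2m+1$ observations are independent. For larger $A$, Lemma B.5 gives $|\chi|\le C2^kE[N^{-m-1}\mid\mathbf v]$. Given $\mathbf v$, we have $N\ge1+Y$ with $Y\sim{\rm Bi}(n-k,(1-\eta)h)$. For $k\le n/2$, inequality (4) below then yields $\eta_k\le C2^kq^{-m-1}$. For $k>n/2$ the same bound follows from $|\chi|\le1$. Thus $K^s\eta_k\le C2^k$. All derivatives up to order $s$ are bounded by $C^k$, and Taylor's theorem shows that the array is in $\mathbf P_s$.

Let $\mathcal Q$ be the set of the $q$ nearest units, $\mathcal A$ the set of labelled units, and $\mathcal W\equiv\{i:R_i\le h\}$. The sets $\mathcal Q$ and $\mathcal W$ are nested, $|\mathcal W|\sim{\rm Bi}(n,h)$, and $\mathcal A\subset\mathcal W$. Therefore $E|\mathcal Q\triangle\mathcal A|\le\sqrt q+\eta q$. Given the magnitudes and the labels, the signs are uncorrelated and have mean zero, so
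$$E\Big[\Big(X_n-q^{-1/2}\sum_{i\in\mathcal A}\sigma_i\Big)^2\Big]\le\eta+q^{-1/2}.$$
Also $N/q\overset{P}{\to}1-\eta$. By Lemma B.6 and Chebyshev's inequality,
$$\liminf P\{|X_n|\ge c+\gamma/3\}\ge\beta_m-4\epsilon.$$
Since $\epsilon$ is arbitrary, (a) and (b) follow.

**Part (c).** Here $Q_n\equiv q^2h^s\to\infty$. Use Design 2 with $J=\lfloor Q_n^{1/(2s+8)}\rfloor$ and any $L\to\infty$ such that $L=O(\log Q_n)$. Then (1) holds for large $n$.

Apply Lemma B.7 with $K=H/h$. By Lemma B.9 and (1), for $k\le L$,
$$K^s\eta_k\le C^k\,\frac{J^2H^{s+2}}{q^2h^s}\le C^k.$$
Since $L\to\infty$, the array is in $\mathbf P_s$. If $q\ge n^{s/(s+2)+\epsilon}$, we may take $L=\lceil\log n\rceil$. For $k>L$ we then have $K^s\le n^s\le e^{sk}$ and $\eta_k\le(3/2)^k$, which proves the claim in Remark 4.2.

Now let $\mathcal W\equiv\{i:R_i\le r_V\}$. Given $\Theta$, we have $|\mathcal W|\sim{\rm Bi}(n,h)$ because $\lambda r_V=h$. As $\mathcal Q$ and $\mathcal W$ are nested,
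$$\sqrt q\,X_n=\sum_{i\in\mathcal W}\sigma_i+O_P(\sqrt q).$$
The set $\mathcal W$ contains exactly those labelled units whose label is less than $V$. Given $\Theta$, the balanced units contribute a sum with mean zero and variance at most $H\le q$. The other units contribute a sum of $n$ i.i.d. terms, with variance at most $q$ and mean $\sum_{v<V}\lambda\nu t_v/2$. Writing $V=b^*J+\tau$ and using $\nu J=q/(8(L+1))$, we get
$$X_n=\frac{\sqrt\lambda}{4\sqrt{L+1}}\Big(\xi_{b^*}\sum_{j<\tau}O_{\tau j}+F_\tau\sum_{b<b^*}\xi_b\Big)+O_P(1),\qquad F_\tau\equiv\sum_{j<J}O_{\tau j}.$$

Since $\tau$ is uniform and $O$ is orthogonal, $E[F_\tau^2]=1$. The second term in parentheses thus has second moment at most $L$, and it contributes $O_P(1)$. For the first term, $\sin x\le x$ gives
$$\sum_{j<\tau}O_{\tau j}\ge\sum_{d=1}^\tau\frac1{\pi d}\ge\frac{\log(\tau+1)}\pi.$$
Moreover, $P\{\tau+1\le\sqrt J\}\le J^{-1/2}$. Hence, with probability approaching one,
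$$|X_n|\ge\frac{\log J}{C\sqrt{L+1}}-O_P(1).\tag{2}$$
Since $L=O(\log J)$, the right-hand side diverges.

**Part (d).** Sufficiency is Theorem 4.2(a). For necessity, suppose that $q\ge n^\epsilon$ along a subsequence, and pick $m$ with $s/(s+m+1)\le\epsilon$. The lower bound for (a) used only $\liminf q^{m+1}h^s>0$. Using Design 1 along the subsequence and i.i.d. uniform data elsewhere gives $\operatorname{Size}_s\ge\beta_m>\alpha$.

**Single sequences.** Choose $n_1<n_2<\cdots$ with $n_{\ell-1}h_{n_\ell}\to0$, within the subsequence just used in the case of (d). Let the observations numbered $n_{\ell-1}+1,\dots,n_\ell$ be the corresponding coordinates of an independent copy of the design with sample size $n_\ell$.

The joint densities are products of those of the design, so (i$_s$) holds. Given the shocks, the magnitudes are independent with densities at least $1/2$, so (ii) holds. With probability approaching one, neither the $n_{\ell-1}$ earlier observations nor the $n_{\ell-1}$ discarded coordinates come within any fixed multiple of $h_{n_\ell}$ of zero. Along $n_\ell$, the statistic therefore agrees with that of the design with probability approaching one. ∎

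### A.4 Proof of Theorem 4.4

On the event $\{|Z_{(q)}|\le Rh\}$ we have $|X_n|\le\sup_{t\le R}|W_n(t)|$, with $W_n$ as in Appendix B. The first claim follows from (ii) and Lemma B.2(b).

For the second claim we may assume $a_n\to\infty$. Use the array from the proof of Theorem 4.3(c), with $s=1$ and $L=\lceil(\log n)/a_n\rceil$. Then $\log J\asymp\log n$, and (2) shows that $|X_n|/a_n$ is at least of order $\sqrt{(\log n)/a_n}$ in probability. ∎

### A.5 Proof of Theorem 4.5

(a) In Design 3 with $\Delta=\Delta_n$, the $k$-variate density is
$$2^{-k}\sum_{A\subset\{1,\dots,k\},\ |A|\text{ even}}\ \prod_{i\in A}u(z_i).$$
We have $|u|\le\Delta$, and $u$ has Lipschitz constant $1/\Delta$. Every non-constant term has at least two factors, so the density is 1-Lipschitz in each coordinate. The $|Z_i|$ are i.i.d. uniform. Hence the array is in $\mathbf P_1$.

The densities $(1\pm u(z))/2$ and $(1\pm\Delta\operatorname{sgn}z)/2$ are at least $1/4$. They differ by at most $\Delta/2$, and only on $|z|\le\Delta^2$. Their $\chi^2$ divergence is therefore at most $2\Delta^4$. By Pinsker's inequality, the total variation distance between their $n$-fold products is at most $\sqrt n\Delta^2\to0$. Averaging over the two signs proves (a).

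(b) Lemma B.1 does not require $q$ to be an integer. Applied with $q=n^{1/2}$, it shows that the sum has second moment $O(n^{1/2})$ on $\mathbf P_1$. Under the alternatives, the sum has mean $n^{1/2}\Delta_n+O(1)$ and variance $O(n^{1/2})$. Both claims follow from Chebyshev's inequality. ∎

### A.6 Proof of Corollary 6.1

Use the array from the proof of Theorem 4.3(c), with $s=1$, $L=\lceil\log n\rceil$, and $q=\lceil n^{1/2}\{4\varphi(0)^2/\varphi(1)\}^{2/3}\rceil$.

The unlabelled units contribute $O_P(n^{-1/2})$ to the sample mean, and the labelled units contribute $O_P(h^2)$. The sample standard deviation is bounded away from zero in probability. Hence $\hat t=O_P(n^{-1/2})$ and $\hat q_{\rm irot}=q+O_P(\log n)$. Replacing $q$ by $\hat q_{\rm irot}$ changes the sum of the signs by $O_P(\log n)=o_P(\sqrt q)$. The statistic still diverges, while the critical values remain bounded. ∎

## Appendix B Auxiliary results

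Let $N(t,t')$ be the number of units with $th<|Z_i|\le t'h$, and let $D(t,t')$ be the sum of their signs. Let $\tilde D(t,t')$ be the same sum with the signs replaced by independent fair signs that are independent of the data. Put
$$\Lambda_n\equiv N(0,1)/q,\qquad W_n(t)\equiv D(0,t)/\sqrt q.$$

**Lemma B.1.** *Let (i$_s$) hold, $q\to\infty$ and $q^{3/2}/n\to0$. Fix $R\ge1$ and integers $j\ge0$, $k\ge1$. For large $n$, uniformly over intervals $(t,t+y]\subset[0,R]$ with $y\ge1/q$, and with $N$, $D$, $\tilde D$ evaluated at $(t,t+y)$:*

*(a) $E[N^k]\le C(qy)^k$. Moreover, $\limsup E[\Lambda_n^k]\le(2M)^k$.*

*(b) $\big|E[\Lambda_n^j(D^k-\tilde D^k)]\big|\le C(qy)^{k/2}\big(q^{3/2}/n+q^{k/2}h^s\big)$.*

*In addition, (c) $N(0,t)/q-t\Lambda_n\to0$ in $L^2$ for each fixed $t$.*

*Proof.* (a) The $d$-th factorial moment of $N$ is at most $(2qy)^d(M^d+o(1))$. Both claims follow.

(b) Expand $N(0,1)^jD^k$ as a sum over indices $a_1,\dots,a_j$ and $b_1,\dots,b_k$. Let $o$ be the number of indices that occur an odd number of times among the $b$'s. Terms with $o=0$ are the same for $D$ and $\tilde D$. Terms with $o\ge1$ have mean zero for $\tilde D$.

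For $D$, the mean of such a term is the integral of some $f_I$ against a function that is bounded by one and odd in each of $o$ coordinates. Every monomial of degree less than $o$ integrates to zero against this function. By (i$_s$), the mean is at most $Ch^{\min(o,s)}$ times the volume of the support.

Suppose that the $b$'s take $d$ distinct values, so that $d\le(k+o)/2$, and that the $a$'s take $e\le j$ further values. The volume is at most $(2yh)^d(2h)^e$, and there are at most $Cn^{d+e}$ such terms. Since $1\le qy\le qR$, their total is at most
$$Cq^j(qy)^{k/2}q^{o/2}h^{\min(o,s)}.$$
The factor $q^{o/2}h^{\min(o,s)}$ equals $(q^{3/2}/n)^o$ if $o\le s$, and it is at most $q^{k/2}h^s$ otherwise.

(c) The function $\psi(z)=I\{|z|\le th\}-tI\{|z|\le h\}$ integrates to zero. Hence $|E[\psi(Z_i)\psi(Z_{i'})]|\le Ch^3$ for $i\ne i'$, while $E[\psi(Z_i)^2]\le Ch$. So $E[(\sum_i\psi(Z_i))^2]\le C(q+q^2h)=o(q^2)$. ∎

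**Lemma B.2.** *Let the conditions of Lemma B.1 hold.*

*(a) If $q^2h^s=O(1)$, then $W_n$ is asymptotically equicontinuous on $[0,R]$.*

*(b) If $qh^s=O(1)$, then $\sup_{t\le R}|W_n(t)|=O_P(\log q)$.*

*Proof.* This is the Rademacher–Menshov chaining argument. Let $r=4$ in (a) and $r=2$ in (b). Since $E[\tilde D^r]\le3E[N^{r/2}]$, Lemma B.1 gives $\|W_n(t+y)-W_n(t)\|_r\le C\sqrt y$ for $y\ge1/q$.

Bisect $(t,t+y]$ repeatedly, up to the level $\ell^*$ at which the pieces have length in $[1/q,2/q)$. Within one such piece, $W_n$ moves by at most $N/\sqrt q$, and $E[N^r]\le C$. Bounding the $r$-th power of each maximum by a sum, we obtain
$$\Big\|\sup_{t\le t'\le t+y}|W_n(t')-W_n(t)|\Big\|_r\le C\sum_{\ell=0}^{\ell^*}2^{\ell/r}(2^{-\ell}y)^{1/2}+C\,\frac{(qy)^{1/r}}{\sqrt q}.$$
For $r=2$ and $y=R$, the bound is $O(\log q)$. For $r=4$, it is at most $C\sqrt y$. Cover $[0,R]$ by $O(1/y)$ intervals of length $y$. The probability that $W_n$ oscillates by more than $\epsilon$ on one of them is then at most $Cy/\epsilon^4$. ∎

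**Lemma B.3.** *Let the array be in $\mathbf P_s$, with $q\to\infty$, $q^{3/2}/n\to0$, $q^2h^s=O(1)$ and $q^mh^s\to0$. Then $X_n$ is tight. Every limit $X$ along a subsequence satisfies $E[p(X)]\le E[p(\zeta)]$ for all non-negative polynomials $p$ of degree at most $2m$.*

*Proof.* By Lemmas B.1(a) and B.2(a), every subsequence has a further one along which $(\Lambda_n,W_n)\overset{d}{\to}(\Lambda,W)$, uniformly on compact sets. The limit $W$ is continuous, and $0\le\Lambda\le2M$.

Let $T_n\equiv|Z_{(q)}|/h$, which is tight by (ii). By monotonicity, the convergence in Lemma B.1(c) holds in probability uniformly on compact sets. With probability approaching one, $N(0,T_n)=q$ and $X_n=W_n(T_n)$. It follows that $T_n\Lambda_n\overset{P}{\to}1$, that $\Lambda>0$ almost surely, and that $X_n\overset{d}{\to}W(1/\Lambda)$.

Let $G(x)\equiv E[p(\sqrt x\,\zeta)]$, which is a polynomial in $x$. Fix $t>0$. The moments of a sum of fair signs give
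$$E\big[p(\tilde D(0,t)/\sqrt q)\mid Z_1,\dots,Z_n\big]=G(N(0,t)/q)+O\big(q^{-1}(1+N(0,t)/q)^m\big).$$
For any polynomial $Q$, Fatou's lemma and the three parts of Lemma B.1 now yield
$$E[Q(\Lambda)^2p(W(t))]\le\lim E[Q(\Lambda_n)^2p(W_n(t))]=E[Q(\Lambda)^2G(t\Lambda)].$$
Taking $Q=1$ shows that $p(W(t))$ is integrable. Squares of polynomials are dense among the non-negative continuous functions on $[0,2M]$. Therefore
$$E[p(W(t))\mid\Lambda]\le G(t\Lambda)\quad\text{almost surely}.\tag{3}$$

The variable $t_j\equiv\lceil j/\Lambda\rceil/j$ is a function of $\Lambda$ with countably many values. So (3) gives $E[p(W(t_j))]\le E[G(t_j\Lambda)]$. As $j\to\infty$, we have $t_j\to1/\Lambda$ and $1\le t_j\Lambda\le1+2M/j$. Continuity of $W$ and Fatou's lemma give $E[p(W(1/\Lambda))]\le G(1)=E[p(\zeta)]$. ∎

For a law on $\mathbf R$, call the vector of its first $2m$ moments its *moment vector*, and let $\mathbf m^*$ be that of $\zeta$. Part (a) of the next lemma is the classical duality of Isii (1962).

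**Lemma B.4.** *(a) There is a polynomial $p$ of degree at most $2m$ with $p(x)\ge I\{|x|\ge c\}$ for all $x$ and $E[p(\zeta)]=\beta_m$. (b) $\beta_m>\alpha$, and $\beta_m\to\alpha$ as $m\to\infty$.*

*Proof.* The point $\mathbf m^*$ is interior to the convex hull of the curve $(x,\dots,x^{2m})$. Otherwise, separation would give a non-zero, non-negative polynomial with non-positive mean under $\zeta$.

The supremum of $P\{|X|\ge c\}$ given the moment vector is a bounded concave function of that vector. It therefore has an affine majorant that touches it at $\mathbf m^*$. Evaluating this majorant at point masses gives $p$.

A polynomial cannot agree with the indicator almost everywhere, so $E[p(\zeta)]>\alpha$. Finally, laws that match $2m$ normal moments converge to the normal law as $m\to\infty$, which gives $\beta_m\to\alpha$. ∎

**Lemma B.5.** *Let $\sigma_1,\dots,\sigma_N$ be uniform among the sign vectors with sum $x$, and let $\kappa_k\equiv E[\sigma_1\cdots\sigma_k]$. Then $\kappa_k$ is a polynomial of degree $k$ in $x$. If $|x|\le B\sqrt N$ and $r\ge2$ is an integer, then*
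$$|\kappa_k|\le C2^kN^{-\min(k,r)/2}\qquad(1\le k\le N),$$
*where $C$ depends only on $B$ and $r$.*

*Proof.* We have $\kappa_0=1$ and $\kappa_1=x/N$. Multiplying $\sigma_1\cdots\sigma_k$ by the sum of all signs gives
$$x\kappa_k=k\kappa_{k-1}+(N-k)\kappa_{k+1},$$
which proves the first claim.

For the second we may assume that $N$ is large. For $k\le N/2$, the recursion gives
$$|\kappa_{k+1}|\le2BN^{-1/2}|\kappa_k|+(2k/N)|\kappa_{k-1}|.$$
By induction, $|\kappa_k|\le CN^{-k/2}$ for $k\le r+1$. The same inequality implies $|\kappa_{k+1}|\le|\kappa_k|+|\kappa_{k-1}|$, which covers $r+1<k\le N/2$. For $k>N/2$, use $|\kappa_k|\le1$. ∎

**Lemma B.6.** *For $m\ge1$ and $\epsilon\in(0,1)$, there are $\gamma>0$, $B<\infty$, and exchangeable, symmetric laws $\mu_N$ on $\{-1,1\}^N$ with the following properties. Any $2m+1$ coordinates are independent and fair. The sum $x$ satisfies $|x|\le B\sqrt N$. For all large $N$,*
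$$\mu_N\{|x|\ge(c+\gamma)\sqrt N\}\ge\beta_m-3\epsilon.$$

*Proof.* By the proof of Lemma B.4, $\mathbf m^*$ is interior to the convex hull of the moment vectors of finitely many points $x_1,\dots,x_d$. Hence there is $\rho>0$ with the following property: whenever $|x_i'-x_i|\le\rho$ for all $i$, every vector within $\rho$ of $\mathbf m^*$ is the moment vector of a law on $\{x_1',\dots,x_d'\}$.

Take $X$ with moment vector $\mathbf m^*$ and $P\{|X|\ge c\}\ge\beta_m-\epsilon$, and let $X'\equiv(1+2\gamma/c)XI\{|X|\le B_0\}$. For small $\gamma$ and large $B_0$, the moment vector of $X'$ is within $\epsilon\rho/2$ of $\mathbf m^*$, and $P\{|X'|\ge c+2\gamma\}\ge\beta_m-2\epsilon$.

Round $X'$ to the lattice $\{(2j-N)/\sqrt N:0\le j\le N\}$, and call the resulting moment vector $\mathbf m_N'$. Let $\mathbf m_N$ be the moment vector of the standardized ${\rm Bi}(N,1/2)$ law, so that $\mathbf m_N\to\mathbf m^*$. For large $N$, the vector $(\mathbf m_N-(1-\epsilon)\mathbf m_N')/\epsilon$ is within $\rho$ of $\mathbf m^*$. It is thus the moment vector of a law on lattice points near the $x_i$.

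Mix that law, with weight $\epsilon$, and the law of the rounded $X'$. The mixture has moment vector $\mathbf m_N$, and it keeps this vector when we symmetrize it. Use the result as the law of $x/\sqrt N$, and draw the signs uniformly given $x$.

By Lemma B.5, products of at most $2m$ signs have the same mean as under independence, namely zero. Products of odd order have mean zero by symmetry. For the finitely many remaining $N$, use independent signs and enlarge $B$. ∎

**Lemma B.7.** *Consider an exchangeable array generated by Steps 1–3. Suppose that $|w_v^{(a)}|\le CK^a$ for all $v$ and $0\le a\le s$, where $K\ge1$. Let $\mathbf v$ list the labels, or their absence, of units $1,\dots,k$. For a non-empty set $A$ of units that are labelled under $\mathbf v$, put*
$$\chi(A,\mathbf v)\equiv E\Big[\prod_{i\in A}\sigma_i\,\Big|\,\Theta,\mathbf v\Big],\qquad \eta_k\equiv\max_{A,\mathbf v}\ \max_{|A|\le j\le k}\big|E[\lambda^j\chi(A,\mathbf v)]\big|.$$
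*Then the density $f$ of $(Z_1,\dots,Z_k)$ is smooth on $[-1,1]^k$ and at most $(3/2)^k$. Its derivatives up to order $s$ are bounded by $C^k(1+K^s\eta_k)$. If $\lambda=1$ and $\eta_k=0$, then $f=2^{-k}$. Condition (ii) holds.*

*Proof.* Given $\Theta$, the magnitudes are i.i.d. with density between $1/2$ and $3/2$. This gives the bound on $f$ and condition (ii).

Given $\Theta$, the joint density of a unit's magnitude and label has the form $u^0_v(r)+\lambda u^1_v(r)$. For a label $v$, we have $u^0_v=0$ and $u^1_v=w_v$. For an unlabelled unit, $u^0=1-\varrho$ and $u^1=\varrho-\sum_vw_v$. Expanding $\prod_i(1+\sigma_i\operatorname{sgn}z_i)/2$ gives
$$2^kf(z)=E\prod_{i\le k}\{1+(\lambda-1)\varrho(|z_i|)\}+\sum_{A\ne\emptyset}\sum_{\mathbf v}\sum_{e\in\{0,1\}^k}E[\lambda^{|e|}\chi(A,\mathbf v)]\prod_{i\in A}\operatorname{sgn}z_i\prod_{i\le k}u^{e_i}_{v_i}(|z_i|).$$
Here $|e|=\sum_ie_i$. A term vanishes unless all units in $A$ are labelled and $e_i=1$ on $A$, in which case $|e|\ge|A|$.

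Every term is smooth, because each $w_v$ vanishes near zero and $\varrho$ is constant there. The supports of the $w_v$ are disjoint, so $\sum_{v,e}|(u_v^e)^{(a)}|\le CK^a$. Differentiating term by term gives the stated bound. ∎

**Lemma B.8.** *In Design 2, the matrix $O$ is orthogonal, $\tau$ is uniform, and $E[\lambda^j\mid\tau]=E[\lambda^j]$ for $j\le L$.*

*Proof.* Summing a geometric series gives, with $\mathrm i^2=-1$,
$$\mathrm i\,O_{\tau j}=\frac1J\sum_{\ell=0}^{J-1}e^{2\pi\mathrm i(\ell+1/2)(\tau-1/2)/J}\,e^{-2\pi\mathrm i(\ell+1/2)j/J}.$$
The right-hand side is a product of two unitary matrices, so the real matrix $O$ is orthogonal.

Conditionally on any $L$ of the variables $U_0,\dots,U_L$, the residue $\tau$ is uniform. For $j\le L$, every monomial in the expansion of $\lambda^j$ involves at most $L$ of these variables, and so it is independent of $\tau$. ∎

The last lemma uses two facts about $Y\sim{\rm Bi}(n',p)$:
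$$E[(1+Y)^{-r}]\le\frac{r!}{(n'p)^r},\qquad E[(1+Y)^{-1}]=\frac{1-(1-p)^{n'+1}}{(n'+1)p}.\tag{4}$$
The second is a direct computation. The first follows from $(1+Y)^r\ge(Y+1)\cdots(Y+r)/r!$ and the same computation.

**Lemma B.9.** *In Design 2 under (1), $\eta_k\le C^kJ^2/\nu^2$ for all $k\le L$ and large $n$.*

*Proof.* Note that $k\le n/2$ for large $n$. Let $Y_v$ be the number of balanced units with label $v$ among units $k+1,\dots,n$. Given $\Theta$, we have $Y_v\sim{\rm Bi}(n-k,\lambda\nu/(2n))$. We distinguish three cases.

*Case 1: $|A|$ is odd.* Changing all signs and all $\xi_b$ preserves the joint law. Hence $E[\lambda^j\chi]=0$.

*Case 2: $|A|=2$.* Let the two labels be $v=bJ+j_1$ and $v'=b'J+j_2$. With probability $1/4$ both units are tilted, and their product has mean $t_vt_{v'}$.

The only other non-zero contribution arises when $v=v'$ and both units are balanced. In a balanced group of size $N$, the mean of a product of two signs is $-1/(N-1)$ or $-1/N$, according to the parity of $N$. Here $Y_v+2\le N\le Y_v+k$, so this mean is within $k(1+Y_v)^{-2}$ of $-(1+Y_v)^{-1}$. By (4), its expectation given $\Theta$ is $-2/(\lambda\nu)+O(k/\nu^2)$. Therefore
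$$\chi=\frac1{2\lambda\nu}\Big(\xi_b\xi_{b'}JO_{\tau j_1}O_{\tau j_2}-I\{v=v'\}\Big)+O(k/\nu^2).$$

Multiply by $\lambda^j$, where $2\le j\le k\le L$, and take expectations. By Lemma B.8 and the independence of the $\xi_b$, the leading term becomes
$$\frac{E[\lambda^{j-1}]}{2\nu}\Big(I\{b=b'\}\sum_{\tau<J}O_{\tau j_1}O_{\tau j_2}-I\{v=v'\}\Big)=0.$$
The remainder is at most $C^k/\nu^2$.

*Case 3: $|A|\ge4$.* Condition on $\Theta$ and on all labels and coins. Let
$$\omega\equiv\min\Big\{1,\ 4J/\nu+\max_v(1+Y_v)^{-1}\Big\},$$
where the maximum is over the at most $k$ labels that occur in $A$.

The mean of $\prod_{i\in A}\sigma_i$ factors over the tilted units and the balanced groups. Each tilted unit contributes a factor of absolute value at most $\omega^{1/2}$. By Lemma B.5, a balanced group containing $a\ge1$ members of $A$ contributes at most $C2^a\omega^{\min(a,4)/2}$. Since $|A|\ge4$, the exponents of $\omega$ sum to at least two.

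By (4), $E[\omega^2\mid\Theta,\mathbf v]\le CkJ^2/\nu^2$. Thus $|\chi|\le C^kJ^2/\nu^2$, and $\lambda^j\le(3/2)^k$ completes the proof. ∎
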